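\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\sph}{\mathbb{S}^{n-1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tavg}{\tau_{\mathrm{avg}}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\newcommand{\remend}{\unskip\hfill\hbox{$\bullet$}}

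\begin{document}

\begin{frontmatter}
\title{Universality of Inter-Event Times in Linear Systems under
Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which sequences of inter-event times a linear system of
unrestricted dimension can generate under the relative threshold rule. We show
that they can approximate any smooth invertible dynamics. Given a
diffeomorphism of a compact manifold and a positive smooth function on it, we
construct a fully actuated linear system whose \emph{angle map} has a locally
attracting invariant manifold, consisting of four copies of the given manifold
that are visited cyclically. On it, the angle map and the inter-event time
function are as close as desired, in $C^r$, to the given diffeomorphism and
function. The dimension depends on the data and on the accuracy. The threshold
can be any sufficiently small number, with one entry of the gain scaled in
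proportion. It satisfies the standard Lyapunov condition for exponential
stability, and the conclusions persist under small perturbations of the system
matrices. As a consequence, a single stable loop can follow every sequence of
inter-event times in a prescribed compact range, for all time and within a
prescribed tolerance, from a suitable initial state. For the same loop, the
asymptotic average inter-event time fails to exist on a residual subset of an
open cone of initial states, although it exists almost everywhere in that cone.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An event-triggered controller updates its input when a condition on the state
is met. To share a channel among several such controllers, or to compare one of
them with a periodic implementation, one needs to know how the times between
updates behave in the long run. For planar linear systems with a small relative
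threshold, they either settle near a constant or oscillate almost periodically.
One might hope that a similarly short list of behaviors covers all dimensions,
at least when the threshold satisfies the usual Lyapunov condition. In this
paper, we show that there is no such list. The inter-event times of these
systems display every robust behavior of smooth invertible dynamics.

\subsection{Literature review}

The relative threshold rule, its Lyapunov condition and a positive lower bound
on its inter-event times are due to Tabuada~\cite{Tab}.
Reference~\cite{VMB} is an early study of the patterns formed by inter-event
times. Reference~\cite{PSH} establishes the planar small-threshold picture just
described. Our starting point is the work of Rajan and
Tallapragada~\cite{RT}, which studies the planar problem through a circle map,
called the angle map. When this map is an orientation-preserving homeomorphism,
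rotation theory describes the inter-event times and their average. That paper
leaves higher dimensions open, and~\cite{RT2} treats them for region-based
self-triggering.

The work closest to ours is that of Gleizer and Mazo~\cite{GM}. They
characterize constant and periodic patterns in any dimension. They also exhibit
chaotic traffic, for instance in a planar loop with threshold $0.6$, and
associate it mainly with aggressive thresholds. Finite-state abstractions give
traffic models and bounds on the average inter-event
time~\cite{KM,GM2}, and~\cite{CWH} studies which transitions between
inter-event times are feasible. These works analyze a given loop. To our
knowledge, the range of dynamics available to the whole class has not been
determined.

We borrow several ideas from other fields. Showing that a class of models
contains arbitrary dynamics on an attracting manifold goes back at least to
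Smale~\cite{Sma}. We use Takens' embedding theorem~\cite{Tak,Sta}, whose
counterpart for interspike intervals appears in~\cite{Sau}, and the graph
transform~\cite{HPS}. Approximating a function of the past by a linear readout
of a driven stable system is the idea behind reservoir computing; see~\cite{BC}
for fading memory and~\cite{GO} for state-affine systems. Feeding the readout
back to imitate a diffeomorphism is done for echo state networks
in~\cite{HHD}. Those approximation theorems rely on nonlinear units or on
classes of systems that are closed under products. Here the plant and the gain
are linear, and the only nonlinear element is one prescribed triggering rule.

\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}. Take a smooth diffeomorphism $T_0$
of a compact manifold and a smooth function $h_0>0$, and regard $h_0(T_0^k\xi)$
as a desired $k$th inter-event time. We construct a linear system whose
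inter-event times, for an open cone of initial states, converge exponentially
to the sequences generated by a slight perturbation of $(T_0,h_0)$. The
perturbation is arbitrarily small in $C^r$ and may depend on $k$ modulo four.
The plant consists of one integrator and decoupled stable first-order lags,
each with its own input. Their number depends on $(T_0,h_0)$ and on the
accuracy. Every sufficiently small threshold is allowed, with one entry of the
gain proportional to it, and the Lyapunov condition of~\cite{Tab} holds.

We then draw three consequences, each valid for an open set of such loops of
sufficiently high dimension. First, any finite collection of periodic schedules
can be made locally attracting at once, up to a given tolerance. Second, one
loop can follow all sequences in a given compact range, up to a given
tolerance, and its average inter-event time fails to exist on a residual subset
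of an open cone. In particular, chaotic traffic does not require an aggressive
threshold. Third, every open set of diffeomorphisms is represented by the
fourth iterate of an angle map on an attracting manifold.

The main technical step is Proposition~\ref{prop:approx}. A sampled lag
multiplies the \emph{increments} of a signal by a function of the elapsed time.
A cascade of lags therefore produces a desired function of the past inter-event
times only together with shifted copies of it. We show that, along the orbits
of a generic target, these copies can all be made to vanish.

\subsection{Organization}

Section~\ref{sec:setup} defines what it means for a loop to realize a dynamical
system. Section~\ref{sec:past} shows how a cascade of lags can compute
functions of the past inter-event times. Section~\ref{sec:evolution} closes the
loop and proves the main theorem. Section~\ref{sec:asymptotic} derives the
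consequences, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\norm{\cdot}$ for induced and other
norms, $\sph$ for the unit sphere of $\real^n$, and $\ints_4$ for the integers
modulo four. Smooth means $C^\infty$. On a box in $\real^j$, the $C^q$ norm is
the largest supremum of a partial derivative of order at most $q$. On a compact
manifold, $C^q$ norms and distances refer to a fixed embedding in a Euclidean
space and the induced metric. Derivatives of maps between normed spaces are
measured in operator norm. A set is residual if it contains a countable
intersection of dense open sets.

\section{Problem Setup}\label{sec:setup}

In this section, we describe the loops under study and the question that we ask
about them.

\subsection{System Dynamics}

Let $x\in\real^n$ evolve according to
\begin{equation}\label{eq:system}
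 \dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx(t_k)\quad\text{for }t\in[t_k,t_{k+1}).
\end{equation}
When $A_c:=A+BK$ is Hurwitz, $P$ denotes the solution of $PA_c+A_c^TP=-I$.

\subsection{Triggering Rule}

Events are generated by the relative threshold rule
\begin{equation}\label{eq:rule}
 t_{k+1}=\min\{t>t_k:\ |x(t_k)-x(t)|=\sigma|x(t)|\},\qquad \sigma\in(0,1).
\end{equation}
We call the loop \emph{certified} if $A_c$ is Hurwitz and
\begin{equation}\label{eq:cert}
 2\sigma\norm{PBK}<1.
\end{equation}
This is the condition used to select the threshold in the examples
of~\cite{RT}. It gives $\frac{d}{dt}x^TPx\le-(1-2\sigma\norm{PBK})|x|^2$. Since
inter-event times have a positive lower bound~\cite{Tab}, the origin is
globally exponentially stable. For $x(t_k)\ne0$ the next event occurs in finite
time, because $|x(t)|\ge|x(t_k)|/(1+\sigma)$ until it does.

By scale invariance, $t_{k+1}-t_k=\tau_e(x(t_k)/|x(t_k)|)$ for a function
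$\tau_e$ on $\sph$. The \emph{angle map} $\phi:\sph\to\sph$ sends the direction
of $x(t_k)$ to that of $x(t_{k+1})$. For $x\in\sph$, let
\[
 \tau_k(x):=\tau_e(\phi^k(x)),\qquad
 \tavg(x):=\lim_{k\to\infty}\frac1k\sum_{j<k}\tau_j(x),
\]
whenever the limit exists. Open subsets of $\sph$ correspond to open cones of
initial states.

\subsection{Objective}

Let $X$ be a compact smooth manifold without boundary, of dimension $d\ge0$. It
may be disconnected or finite. A \emph{model} is a triple $(Y,T,h)$ in which
$Y=X\times\ints_4$, the map $T$ is a smooth diffeomorphism of $Y$ sending each
sheet $X\times\{i\}$ onto $X\times\{i+1\}$, and $h:Y\to(0,\infty)$ is smooth.
Any smooth diffeomorphism $T_0$ of $X$ and smooth $h_0>0$ define a model,
\begin{equation}\label{eq:cover}
 T(\xi,i)=(T_0\xi,i+1),\qquad h(\xi,i)=h_0(\xi),
\end{equation}
which generates exactly the sequences $(h_0(T_0^k\xi))_{k\ge0}$.

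\begin{defn}\thmtitle{Realization of a model}\label{def:real}
A certified loop realizes $(Y,T,h)$ with $C^r$ accuracy $\eps$ if the following
hold.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item There are a $C^r$ embedding $\iota:Y\to\sph$, a $C^r$ diffeomorphism
$\tilde T$ of $Y$ and a $C^r$ function $\tilde h$, with $\tilde T$ and
$\tilde h$ within $\eps$ of $T$ and $h$ in $C^r$, such that
$\phi\circ\iota=\iota\circ\tilde T$ and $\tau_e\circ\iota=\tilde h$.
\item There are an open neighborhood $U$ of $\iota(Y)$ on which $\phi$ and
$\tau_e$ are smooth, a $C^1$ submersion $\Pi:U\to Y$ with
$\Pi\circ\iota=\mathrm{id}$, and a constant $c$ such that, for all $x\in U$ and
$k\ge0$,
\[
 |\phi^k(x)-\iota(\tilde T^k\Pi(x))|+|\tau_k(x)-\tilde h(\tilde T^k\Pi(x))|
 \le c\,2^{-k}.
\]
\end{enumerate}
\end{defn}

Our objective is to show that every model can be realized with every accuracy.

\section{State as a function of the past inter-event times}\label{sec:past}

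In this section, we treat the inter-event times as an external input to a
cascade of sampled lags and study the linear readouts of its steady state. Fix
an interval $\cI=[a,b]$ with $0<a<b$, an integer $q\ge1$ and a number
$\Theta>1$.

\subsection{Filter banks}

A \emph{history} is a sequence $s=(s_1,s_2,\dots)\in\cI^{\nat}$, where $s_1$ is
the most recent inter-event time. We write $(\tau,s)$ for
$(\tau,s_1,s_2,\dots)$. Let $\cF$ be the space of real functions of histories
for which the norm
\[
 \norm{v}_{\cF}:=\inf\Big\{\sum_{j\ge0}\Theta^j\norm{v_j}_{C^q(\cI^j)}:\
 v(s)=\sum_{j\ge0}v_j(s_1,\dots,s_j)\Big\}
\]
is finite. Define the delay $R$ and, for a smooth kernel $g$, the filter $F_g$
by
\[
 (Rv)(s):=v(s_2,s_3,\dots),\qquad
 (F_gv)(s):=\sum_{j\ge1}g(s_1+\dots+s_j)\,(R^jv)(s).
\]
The two factors in each term depend on disjoint sets of variables. Hence, on
$\cF$,
\begin{equation}\label{eq:opbounds}
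 \norm{R}\le\Theta,\qquad
 \norm{F_g}\le\sum_{j\ge1}\Theta^j\norm{g}_{C^q([ja,jb])}.
\end{equation}

Choose $\nu\ge1$ such that $\lambda^q\e^{-\lambda a}\le1/(4\Theta)$ for all
$\lambda\ge\nu$. A \emph{bank} consists of rates
$\lambda_1,\dots,\lambda_p\in[\nu,\infty]$, a strictly lower triangular matrix
$C\in\real^{p\times p}$ and a vector $\beta\in\real^p$. With
$\Lambda=\mathrm{diag}(\lambda_i)$, it acts on $w\in\real^p$ over an interval of
length $\tau$ by
\begin{equation}\label{eq:bank}
 w^+=H(\tau)w+\tau\beta,\qquad
 H(\tau):=\e^{-\Lambda\tau}+(I-\e^{-\Lambda\tau})C.
\end{equation}
For an infinite rate we set $\e^{-\lambda_i\tau}=0$. Such rates will later be
replaced by large finite ones.

The matrix $H(\tau)$ is lower triangular. On $\cI$, its diagonal entries and
their first $q$ derivatives are bounded by $1/(4\Theta)$. So, in the norm
$|w|_*=\max_i c^i|w_i|$ with $c>0$ small, or in any multiple of this norm,
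\begin{equation}\label{eq:Hbound}
 \norm{H^{(i)}(\tau)}_*\le\frac1{2\Theta},\qquad \tau\in\cI,\quad 0\le i\le q.
\end{equation}
The steady state of the bank is
\begin{equation}\label{eq:Psi}
 \Psi:=\sum_{j\ge1}\psi_j,\qquad
 \psi_j(s):=H(s_1)\cdots H(s_{j-1})\,s_j\beta .
\end{equation}
Since $\norm{\psi_j}_{C^q}=O((2\Theta)^{-j})$, the series converges
componentwise in $\cF$. It satisfies $\Psi(\tau,s)=H(\tau)\Psi(s)+\tau\beta$. A
\emph{readout} is a linear combination of the components of $\Psi$ for some
bank. Readouts form a linear space, since banks can be placed side by side. Let
$\cL$ be its closure in $\cF$.

\begin{lem}\thmtitle{Operations on readouts}\label{lem:operations}
Let $g$ be smooth with compact support in $(a,b)$. Then $F_gs_1\in\cL$, and
$F_g(1-R^\ell)v\in\cL$ for all $v\in\cL$ and $\ell\ge1$.
\end{lem}

\begin{proof}
Let $v$ be a readout and $\beta'\in\real$. Append to its bank a coordinate with
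rate $\lambda$, with the coefficients of $v$ as its row of $C$, and with
$\beta'$ as its entry of $\beta$. The steady state $w_\lambda$ of this
coordinate obeys
\[
 w_\lambda(\tau,s)=\e^{-\lambda\tau}w_\lambda(s)+(1-\e^{-\lambda\tau})v(s)
 +\beta'\tau .
\]
In particular, $w_\infty=Rv+\beta's_1$, and so $R\cL\subset\cL$. Put
$f=(R-1)v+\beta's_1$. The readout $D=w_\lambda-w_\infty$ satisfies
$D(\tau,s)=\e^{-\lambda\tau}(D(s)+f(s))$. Iteration gives
$D=F_{\e^{-\lambda\cdot}}f$.

Write $g(t)=\e^{-\nu t}g_0(\e^{-t})$, with $g_0$ smooth on $[0,1]$, and
approximate $g_0$ by polynomials in $C^q$. For any $\eps>0$, this gives a
linear combination $\tilde g$ of exponentials with rates at least $\nu$ such
that $|(g-\tilde g)^{(i)}(t)|\le\eps\e^{-\nu t}$ for $t\ge0$ and $i\le q$.
By~\eqref{eq:opbounds}, $\norm{F_g-F_{\tilde g}}\le\eps$. Thus $F_gf\in\cL$,
and by continuity this remains true for $v\in\cL$. Both claims follow, since
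$1-R^\ell=-(R-1)(1+R+\dots+R^{\ell-1})$.
\end{proof}

\subsection{Histories of a generic model}

Let $(Y,T,h)$ be a model with $h(Y)\subset(a,b)$. The history of $\xi\in Y$ is
\[
 \gamma(\xi):=(h(T^{-1}\xi),h(T^{-2}\xi),\dots),
\]
and $\gamma_M(\xi)$ denotes its first $M$ entries. Write $[\xi]$ for the Dirac
mass at $\xi$. A \emph{relation} is a finite rational linear combination of
Dirac masses against which $h$ integrates to zero.

\begin{lem}\thmtitle{Generic models}\label{lem:generic}
Every model can be approximated, in any $C^r$ norm, by models with the
following properties.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item The map $\gamma_M$ is an embedding for $M\ge2d+1$.
\item No nonzero relation is supported on periodic points of $T$.
\item For any two orbits of $T$, the relations supported on their union form a
space of dimension at most $2d$.
\end{enumerate}
\end{lem}

\begin{proof}
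By the Kupka--Smale theorem~\cite{KH}, we may assume that $T$ has finitely many
periodic points of each period. We may also assume that the orbits of period at
most $2d$ have simple multipliers, which is a further open and dense condition.
For such a map, Takens' theorem~\cite{Tak,Sta}, applied to $T^{-1}$, states
that $\gamma_{2d+1}$ is an embedding for an open dense set of functions $h$.
Property (G2) excludes countably many closed hyperplanes of $C^\infty(Y)$.

For (G3), fix $2d+1$ finite sums with rational coefficients,
\[
 \mu_i(\xi,\xi')=\sum_j\big(a_{ij}[T^j\xi]+b_{ij}[T^j\xi']\big).
\]
The pairs $(\xi,\xi')$ at which these measures are linearly independent form an
open subset of $Y^2$. Let $\Omega$ be a compact subset of it. The functions $h$
whose $2d+1$ integrals never vanish simultaneously on $\Omega$ form an open
set. We show that this set is dense. Choose smooth $h_1,\dots,h_k$ such that
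$c\mapsto(\int\sum_lc_lh_l\,d\mu_i)_i$ maps $\real^k$ onto $\real^{2d+1}$ at
every point of a neighborhood of $\Omega$. Over this neighborhood, the triples
$(\xi,\xi',c)$ at which all the integrals of $h+\sum_lc_lh_l$ vanish form a
manifold of dimension $k-1$. Its projection to $\real^k$ has measure zero,
which gives density. Countably many conditions of this kind imply (G3), and
Baire's theorem completes the proof.
\end{proof}

Let $Q=\lfloor b/a\rfloor$. An \emph{$\ell$-pattern of length $M$} is a sequence
$J=(J_1,\dots,J_M)$ of nonempty intervals of integers, each with at most $Q$
elements, such that $\min J_1=1$ and every gap $\min J_{t+1}-\max J_t-1$ is
either $0$ or $\ell$. The pattern with $J_t=\{t\}$ for all $t$ is called
trivial. Set
\[
 S_J(s):=\Big(\sum_{j\in J_t}s_j\Big)_{t=1}^M .
\]
Nontrivial patterns will index the unwanted terms in a product of filters.

\begin{lem}\thmtitle{Separation of patterns}\label{lem:separation}
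Assume \textup{(G2)} and \textup{(G3)}, and let $M>2d(Q+1)$. For every
$\xi\in Y$ there is $\ell\ge1$ such that $\gamma_M(\xi)\notin S_J(\gamma(Y))$
for all nontrivial $\ell$-patterns $J$ of length $M$.
\end{lem}

\begin{proof}
If $\xi$ is periodic, take $\ell=1$. Otherwise, the relations on its orbit form
a finite-dimensional space. So there is $N_0\ge M$ such that all of them are
supported in $\{T^{-j}\xi:|j|\le N_0\}$, and we take $\ell=2N_0+1$. Suppose that
$\gamma_M(\xi)=S_J(\gamma(\xi'))$. Then
\[
 \mu_t:=[T^{-t}\xi]-\sum_{j\in J_t}[T^{-j}\xi'],\qquad 1\le t\le M,
\]
are relations. We show that $J$ is trivial.

\textbf{Case (a):} $\xi$ and $\xi'$ are both periodic. By (G2), every $\mu_t$
is zero. Hence $J_t=\{j_t\}$ and $T^{-j_t}\xi'=T^{-t}\xi$. A gap equal to
$\ell=1$ would give $T^{-t-2}\xi=T^{-t-1}\xi$. A model has no fixed point, so
$J$ is trivial.

\textbf{Case (b):} the two orbits are distinct and one of them is not periodic.
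The restrictions of the $\mu_t$ to that orbit are nonzero and have disjoint
supports. So we have $M>2d$ independent relations, contrary to (G3).

\textbf{Case (c):} $\xi$ is not periodic and $\xi'=T^{-k}\xi$ for some
$k\in\ints$. Each element of $J_t+k$ either equals $t$ or indexes a point in
the support of $\mu_t$. Thus $J_t+k\subset[-N_0,N_0]$ for all $t$, and every gap
is zero.

Suppose that $t\in J_t+k$ for some $t$. As $h>0$, the relation $\mu_t$ forces
$J_t+k=\{t\}$. The neighboring intervals then satisfy
$t\pm1\in J_{t\pm1}+k$. By induction, all the intervals are singletons and $J$
is trivial. In the remaining situation, $T^{-t}\xi$ lies in the support of
$\mu_t$ for every $t$. By (G3), at most $2d$ of the $\mu_t$ span all of them,
and each has at most $Q+1$ points in its support. This gives $M\le2d(Q+1)$, a
contradiction.
\end{proof}

\subsection{Approximation along the histories of a model}

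We call a function of histories \emph{finite} if it is a smooth function of
finitely many entries. Neighborhoods in $\cI^\nat$ refer to the product
topology. Now we present the main result of this section.

\begin{prop}\thmtitle{Readouts approximate any function to first order}
\label{prop:approx}
Assume \textup{(G1)--(G3)} and let $M>2d(Q+1)$. For every smooth function
$V(s_1,\dots,s_M)$ there is a finite function $\tilde V\in\cL$ such that
$\tilde V-V$ and all its first partial derivatives vanish on $\gamma(Y)$.
\end{prop}

\begin{proof}
We first prove the following claim.

\textbf{Claim:} for every $M>2d(Q+1)$ and every smooth $\Phi$ on $\cI^M$, some
finite function in $\cL$ equals $\Phi(s_1,\dots,s_M)\,s_{M+1}$ near $\gamma(Y)$.

Fix $\xi$ and take $\ell$ from Lemma~\ref{lem:separation}. There are finitely
many $\ell$-patterns of length $M$, and each set $S_J(\gamma(Y))$ is compact.
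So $\gamma_M(\xi)$ lies in an open box $O\subset(a,b)^M$ that misses these sets
for all nontrivial $J$. By a partition of unity near $\gamma_M(Y)$, it suffices
to treat $\Phi$ with compact support in one such box. Extend $\Phi$ by zero and
define the finite function
\[
 W_\Phi(s):=\sum_J(-1)^{\#J}\,\Phi(S_J(s))\,s_{1+\max J_M},
\]
where $J$ runs over the $\ell$-patterns and $\#J$ counts the nonzero gaps.
Suppose that $\Phi=g_1\otimes\dots\otimes g_M$, with each $g_t$ compactly
supported in the corresponding side of $O$. A sum of more than $Q$ entries of
$s$ exceeds $b$, so expanding the filters gives
\[
 W_\Phi=F_{g_1}(1-R^\ell)F_{g_2}(1-R^\ell)\cdots(1-R^\ell)F_{g_M}s_1 .
\]
This lies in $\cL$ by Lemma~\ref{lem:operations}. Sums of such products
approximate any $\Phi$ with compact support in $O$ in the $C^q$ norm, and
$\Phi\mapsto W_\Phi$ is continuous from $C^q$ to $\cF$. Hence $W_\Phi\in\cL$ in
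general. Near $\gamma(Y)$ only the trivial pattern contributes, which proves
the claim.

It remains to remove the factor $s_{M+1}$. By (G1), there are smooth functions
$f_1,f_2$ on $\cI^M$ with $f_i(\gamma_M(\xi))=1/h(T^{-M-i}\xi)$. The functions
$b_i=1-f_is_{M+i}$ vanish on $\gamma(Y)$, and
\[
 V-Vb_1b_2=(Vf_1)\,s_{M+1}+(Vb_1f_2)\,s_{M+2}.
\]
By the claim for the lengths $M$ and $M+1$, the right side coincides near
$\gamma(Y)$ with a finite function $\tilde V\in\cL$. The product $Vb_1b_2$
vanishes on $\gamma(Y)$ together with its first derivatives.
\end{proof}

\section{Evolution of the inter-event time}\label{sec:evolution}

In this section, we place a bank inside a certified loop, in such a way that
its readout determines the next inter-event time. We then choose the readout so
that the loop realizes a given model.

\subsection{A family of certified loops}

Fix a bank, a matrix $L\in\real^{2\times p}$ and a rate $\lambda_*>0$. Replace
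every infinite rate of the bank by a finite number $\bar\lambda\ge\nu$. Let
$\kappa>0$, and put $\alpha=\kappa\sigma$ and $m=(1+|\beta|^2)^{1/2}$. With
$x=(x_0,x_1,x_2)\in\real\times\real^p\times\real^2$ and $\hat x=x(t_k)$,
consider
\begin{equation}\label{eq:loop}
\begin{aligned}
 \dot x_0&=-\alpha\hat x_0,\\
 \dot x_1&=\Lambda\big(-x_1+C\hat x_1+(I-C)\beta\hat x_0\big),\\
 \dot x_2&=\lambda_*\big(-x_2+(m/\kappa)L(\hat x_1-\beta\hat x_0)\big).
\end{aligned}
\end{equation}
This is~\eqref{eq:system} with $A=-\mathrm{diag}(0,\Lambda,\lambda_*,\lambda_*)$
and $B=I$. Only the first diagonal entry of $K$ depends on $\sigma$.

\begin{lem}\thmtitle{Stability certificate}\label{lem:cert}
For~\eqref{eq:loop}, the matrix $A_c$ is Hurwitz, and $\norm{PBK}$ stays bounded
as $\sigma\to0$ with the other parameters fixed.
\end{lem}

\begin{proof}
Separate $x_0$ from the other coordinates and write
\[
 A_c=\begin{bmatrix}-\alpha&0\\K_{10}&A_{11}\end{bmatrix},\quad
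 K=\begin{bmatrix}-\alpha&0\\K_{10}&K_{11}\end{bmatrix},\quad
 P=\begin{bmatrix}P_{00}&P_{10}^T\\P_{10}&P_{11}\end{bmatrix}.
\]
Here $K_{10}$, $K_{11}$ and $A_{11}$ are independent of $\sigma$, and $A_{11}$
is lower triangular with negative diagonal. The Lyapunov equation reads
\begin{gather*}
 P_{11}A_{11}+A_{11}^TP_{11}=-I,\qquad
 (A_{11}^T-\alpha I)P_{10}=-P_{11}K_{10},\\
 \alpha P_{00}=\tfrac12+P_{10}^TK_{10}.
\end{gather*}
Thus $P_{11}$, $P_{10}$ and $\alpha P_{00}$ are bounded. The entry $P_{00}$
occurs in $PK$ only through $\alpha P_{00}$.
\end{proof}

On the hemisphere $x_0>0$ we use the coordinates
$(w,z)\in\real^p\times\real^2$ given by
\begin{equation}\label{eq:chart}
 x=x_0\,(1,\ \beta+\alpha w,\ \sigma mz).
\end{equation}
Let $\rho(\tau)=1-\e^{-\lambda_*\tau}$. For $|Lw-z|>1$, define the \emph{limit
map} $(w,z)\mapsto(\tau,w^+,z^+)$ by
\begin{equation}\label{eq:limit}
 \rho(\tau)|Lw-z|=1,\qquad w^+=H(\tau)w+\tau\beta,\qquad
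 z^+=z+\rho(\tau)(Lw-z),
\end{equation}
where $H$ has the original, possibly infinite, rates. Thus $z$ moves in a
straight line toward $Lw$, and an event occurs when it has covered unit
distance.

\begin{lem}\thmtitle{Small-threshold limit}\label{lem:limit}
Consider a compact set of pairs $(w,z)$ on which the limit map is defined and
has $\tau\in(a,b)$. For $(\kappa,\sigma,1/\bar\lambda)$ small, $\tau_e$ and
$\phi$ are smooth near this set in the coordinates~\eqref{eq:chart}. They
converge on it, with all derivatives, to the limit map as
$(\kappa,\sigma,1/\bar\lambda)\to0$. For fixed small values of these
parameters, they also depend continuously on $(A,B,K)$ in every $C^q$ norm.
\end{lem}

\begin{proof}
Start from~\eqref{eq:chart} with $x_0=1$, and let $\bar H$ be $H$ with the
finite rates. After a time $t$ with the input held,
\[
 x(t)=\big(1-\alpha t,\ \beta+\alpha\bar H(t)w,\
 \sigma m[z+\rho(t)(Lw-z)]\big).
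\]
Therefore
\begin{multline*}
 \frac{|x(0)-x(t)|^2-\sigma^2|x(t)|^2}{\sigma^2m^2}\\
 =\rho(t)^2|Lw-z|^2-\frac{|x(t)|^2}{m^2}
 +\frac{\kappa^2}{m^2}\big(t^2+|w-\bar H(t)w|^2\big).
\end{multline*}
The matrices $\bar H(t)$ are bounded uniformly in $\bar\lambda$ and $t\ge0$,
and they converge to $H(t)$ with all derivatives on $[a,b]$. So the right side
tends to $\rho(t)^2|Lw-z|^2-1$, uniformly for $t\in[0,b]$ and with all
derivatives for $t\in[a,b]$. This limit has positive $t$-derivative and its
zero lies in $(a,b)$. By the implicit function theorem, the first zero
$\tau_e$ is smooth and converges as claimed. The new coordinates are
\[
 w^+=\frac{\bar H(\tau_e)w+\tau_e\beta}{1-\alpha\tau_e},\qquad
 z^+=\frac{z+\rho(\tau_e)(Lw-z)}{1-\alpha\tau_e},
\]
and they converge as well. The last assertion follows in the same way, because
the triggering function is smooth in $(A,B,K)$, is negative before $\tau_e$,
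and has a simple zero there.
\end{proof}

\subsection{Attracting invariant manifolds}

The dimension of a bank grows as its readout becomes more accurate. We
therefore need a version of the classical invariant manifold
theorem~\cite{HPS} whose constants do not depend on the dimension. Fix a smooth
diffeomorphism $T$ of $Y$ and $r\ge2$, and set
\[
 \mu:=2\max\{1,\sup\norm{DT},\sup\norm{DT^{-1}}\},\qquad
 \theta_0:=\mu^{-r-1}/4 .
\]

\begin{lem}\thmtitle{Attracting graph, uniformly in the dimension}
\label{lem:graph}
For all $C_0,\varrho,\eps>0$ there is $\delta\in(0,\varrho^2]$ with the
following property. Let $E$ be any finite-dimensional normed space, with closed
balls $\cB_t$ about the origin. Let $(f,g):Y\times\cB_\varrho\to Y\times E$ be
smooth, with derivatives up to order $r+3$ bounded by $C_0$, and suppose that
\[
 f(\cdot,0)=T,\qquad\norm{g(\cdot,0)}_{C^{r+1}}\le\delta,\qquad
 \sup\norm{\partial_yg(\cdot,0)}\le\theta_0 .
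\]
Then $Y\times\cB_{\sqrt\delta}$ is mapped into $Y\times\cB_{\sqrt\delta/2}$.
The latter set contains the invariant graph of a map $\eta:Y\to E$ with
$\norm{\eta}_{C^r}\le\eps$, and $\tilde T=f(\cdot,\eta(\cdot))$ is a
diffeomorphism within $\eps$ of $T$ in $C^r$. Moreover, there is a $C^1$ map
$\Pi_0:Y\times\cB_{\sqrt\delta}\to Y$ with $\Pi_0(\xi,\eta(\xi))=\xi$ such that
the $k$th iterate of $(\xi,y)$ is within $O(2^{-k})$ of the point of the graph
over $\tilde T^k\Pi_0(\xi,y)$, uniformly in $(\xi,y)$.
\end{lem}

\begin{proof}
Rescale $E$ so that $\cB_{\sqrt\delta}$ becomes $\cB_1$. With
$G=\partial_yg(\cdot,0)$, Taylor's formula gives
\begin{equation}\label{eq:rescaled}
 f(\xi,y)=T\xi+O(\sqrt\delta),\qquad g(\xi,y)=G(\xi)y+O(\sqrt\delta)
\end{equation}
in $C^{r+1}(Y\times\cB_1)$, with constants independent of $E$. In particular,
$\norm g\le1/2$ for small $\delta$.

Let $S$ be a diffeomorphism in a fixed small $C^{r+1}$ neighborhood of
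$T^{-1}$. For smooth $\eta:Y\to E$ and $j\le r+1$, the chain and product rules
give
\[
 \sup\norm{\nabla^j((G\eta)\circ S)}\le\theta_0\mu^j\sup\norm{\nabla^j\eta}
 +C_1\sum_{i<j}\sup\norm{\nabla^i\eta},
\]
where $C_1$ depends only on $T$, $r$ and $C_0$. Hence, for a small $c>0$
depending only on $C_1$, the operator $\eta\mapsto(G\eta)\circ S$ has norm at
most $1/2$ with respect to
$\norm{\eta}_c=\sum_{j=0}^{r+1}c^j\sup\norm{\nabla^j\eta}$.

If $\norm\eta_c\le1$ and $\delta$ is small, then $f_\eta=f(\cdot,\eta(\cdot))$
is a diffeomorphism within $O(\sqrt\delta)$ of $T$ in $C^{r+1}$. The graph
transform $\cG\eta=g(\cdot,\eta(\cdot))\circ f_\eta^{-1}$ satisfies
$\norm{\cG\eta}_c\le1/2+O(\sqrt\delta)\le1$. Also,
\begin{equation}\label{eq:attract}
 \norm{g(\xi,y)-(\cG\eta)(f(\xi,y))}\le2\theta_0\norm{y-\eta(\xi)},
\end{equation}
since the difference on the left vanishes at $y=\eta(\xi)$ and its
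$y$-derivative has norm at most $\theta_0+O(\sqrt\delta)$. So $\cG$ is a
contraction in the supremum norm. The sequence $\cG^k0$ converges uniformly,
and in $C^r$ by the Arzel\`a--Ascoli theorem, to a map $\eta$ with invariant
graph. Inequality~\eqref{eq:attract} holds for this map, with $\cG\eta=\eta$.
In the original scale, $\norm\eta_{C^r}=O(\sqrt\delta)$.

It remains to construct $\Pi_0$. From now on, constants may depend on the map.
In the coordinates $(\xi,v)$ with $v=y-\eta(\xi)$, the map is a $C^2$ map
$(\bar f,\bar g)$ with
\[
 \bar g(\cdot,0)=0,\quad\norm{\partial_v\bar g}\le2\theta_0,\quad
 \norm{\partial_\xi\bar g}=O(\norm v),\quad\norm{D\bar f}\le\mu,
\]
where we use the maximum norm on products. Let $(\xi_k,v_k)$ be its $k$th
iterate, as a function of the initial point. These bounds give in turn
\[
 \norm{v_k}=O((2\theta_0)^k),\quad\norm{D(\xi_k,v_k)}=O(\mu^k),\quad
 \norm{Dv_k}=O((2\theta_0\mu)^k).
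\]
The first and second derivatives of $f_k=\tilde T^{-k-1}\circ\bar f$ are
$O(\mu^k)$ and $O(\mu^{2k})$. Therefore
\[
 \tilde T^{-k-1}\xi_{k+1}-\tilde T^{-k}\xi_k=f_k(\xi_k,v_k)-f_k(\xi_k,0)
\]
has $C^1$ norm $O((2\theta_0\mu^3)^k)=O(2^{-k})$. So
$\Pi_0=\lim_k\tilde T^{-k}\xi_k$ exists in $C^1$ and satisfies
$\Pi_0(\xi,0)=\xi$ in these coordinates. Finally,
$\tilde T^k\Pi_0(\xi_0,v_0)=\Pi_0(\xi_k,v_k)$ is within $O(\norm{v_k})$ of
$\xi_k$.
\end{proof}

\subsection{Universality of the angle map}

Now we present the main result of the paper. In its proof, $z$ travels around a
unit square, one side per event. The readout estimates the state of the model
from the past inter-event times, and aims beyond the next corner by the amount
that makes the side take the desired time. Since consecutive sides are
perpendicular, a position error that survives one step is damped in the next.
This is the reason for the four sheets.

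\begin{thm}\thmtitle{Every model is realized by a certified linear loop}
\label{thm:main}
Let $(Y,T,h)$ be a model, $r\ge1$ an integer and $\eps\in(0,1)$. There are
$n\in\nat$, a diagonal matrix $A\in\real^{n\times n}$ with nonpositive entries,
a matrix $K_0\in\real^{n\times n}$ and numbers $\kappa,\sigma_0>0$ with the
following property. For every $\sigma\in(0,\sigma_0]$, the
loop~\eqref{eq:system}--\eqref{eq:rule} with
\[
 B=I,\qquad K=K_0-\mathrm{diag}(\kappa\sigma,0,\dots,0)
\]
is certified, satisfies $2\sigma\norm{PBK}<\eps$, and realizes $(Y,T,h)$ with
$C^r$ accuracy $\eps$. For each such $\sigma$, the same is true of all triples
of matrices in a neighborhood of $(A,B,K)$.
\end{thm}

\begin{proof}
We may assume that $r\ge2$ and, by Lemma~\ref{lem:generic}, that (G1)--(G3)
hold.

\textbf{Step 1: constants and target readout.}
Choose $0<a<b$ with $h(Y)\subset(a,b)$, and fix $M>2d(Q+1)$ and $q=r+3$. The
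$C^q$ norms of $h\circ T^{-j}$ grow at most exponentially in $j$. So we can
choose $\theta\in(0,\theta_0/3]$ such that
\begin{equation}\label{eq:theta}
 \norm{h\circ T^{-j}}_{C^q}=O((2\theta)^{-j}).
\end{equation}
Put $\Theta=2\theta^{-q}$, and choose $\lambda_*$ with
$\e^{-\lambda_*a}\le\theta^2$.

Give $\real^M$ the Euclidean norm
$|y|_\theta=(\sum_{j\le M}\theta^{2j}y_j^2)^{1/2}$. For $(s_1,\dots,s_M)$ near
the submanifold $\gamma_M(Y)$, let $\hat\xi=\hat\xi(s)\in Y$ be the point for
which $\gamma_M(\hat\xi)$ is nearest in this norm. It is a smooth function of
$s$. Let $Z:Y\to\real^2$ take the values $(0,0),(1,0),(1,1),(0,1)$ on the four
successive sheets, and let $\Delta=Z\circ T-Z$. Then $\Delta$ is a locally
constant unit vector, orthogonal to $\Delta\circ T^{-1}$, and
$\Delta\circ T=-\Delta\circ T^{-1}$. Choose a smooth map $V:\cI^M\to\real^2$
that is given near $\gamma_M(Y)$ by
\begin{equation}\label{eq:V}
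 V(s)=Z(\hat\xi)+\frac{\Delta(\hat\xi)}{\rho(h(\hat\xi))}.
\end{equation}
Apply Proposition~\ref{prop:approx} to its two components to obtain $\tilde V$.

\textbf{Step 2: choice of the bank.}
Let $\delta'>0$, to be fixed in Step 5. Choose a bank and a matrix $L$ with
$\norm{L\Psi-\tilde V}_\cF<\delta'$. Multiply the norm $|\cdot|_*$
in~\eqref{eq:Hbound} by a large constant, so that
$|L\omega|\le\delta'|\omega|_*$ for all $\omega$. Then choose $N>M$ so large
that $\tilde V$ depends only on $s_1,\dots,s_N$ and, with
$\Psi_N=\sum_{j\le N}\psi_j$,
\begin{equation}\label{eq:small}
 \norm{L\Psi_N-\tilde V}_\cF<\delta',\qquad
 \Theta^N\norm{\psi_N}_{C^q}<\delta'.
\end{equation}
The values of $\psi_N$ are measured in $|\cdot|_*$. Below, \emph{uniform} means
independent of small $\delta'$ and of all the choices made in this step.

\textbf{Step 3: an extended system.}
Fix a smooth $\chi:\real\to\cI$ that has bounded derivatives and equals the
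identity near $h(Y)$. Let $E=\real^N\times\real^2\times\real^p$. To a point
$(\xi,y,\zeta,\omega)\in Y\times E$ associate
\begin{equation}\label{eq:extend}
\begin{gathered}
 s_j=h(T^{-j}\xi)+y_j,\qquad\bar s_j=\chi(s_j),\qquad1\le j\le N,\\
 w=\Psi_N(\bar s)+\omega,\qquad
 z=Z(\xi)+\zeta_1\Delta(\xi)+\zeta_2\Delta(T^{-1}\xi),
\end{gathered}
\end{equation}
and write $\Sigma(\xi,y,\zeta,\omega)=(w,z)$. A map
$(w,z)\mapsto(\tau,w^+,z^+)$ has a \emph{lift} near $Y\times\{0\}$, defined as
follows. Put
\[
 \xi^+=T\hat\xi(s),\qquad s^+=(\tau,s_1,\dots,s_{N-1}),
\]
and solve~\eqref{eq:extend} for $y^+$, $\zeta^+$ and $\omega^+$. By
construction, $\Sigma$ sends orbits of the lift to orbits of the map. The
component $\xi^+$ is the same for all lifts, and equals $T\xi$ on
$Y\times\{0\}$.

As long as $\chi(\tau)=\tau$, the lift of the limit map~\eqref{eq:limit} is
given by
\begin{equation}\label{eq:lift}
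\begin{aligned}
 v&=\tilde V(\bar s)+\big[(L\Psi_N-\tilde V)(\bar s)+L\omega\big],\\
 \rho(\tau)&=1/|v-z|,\qquad z^+=z+\rho(\tau)(v-z),\\
 y_1^+&=\tau-h(\hat\xi),\qquad
 y_{j+1}^+=y_j+h(T^{-j}\xi)-h(T^{-j}\hat\xi),\\
 \omega^+&=H(\tau)\omega+\big[H(\tau)\psi_N(\bar s)\big].
\end{aligned}
\end{equation}
The last line follows from
$H(\tau)\Psi_N(\bar s)+\tau\beta=\Psi_N(\tau,\bar s)+H(\tau)\psi_N(\bar s)$. We
call the map obtained by deleting the two bracketed terms the \emph{nominal
map}.

\textbf{Step 4: linearization of the nominal map.}
Give $E$ the norm
\[
 |y_{[M]}|_\theta+c_1\sum_{j>M}\theta^j|y_j|
 +c_2\big(|\zeta_1|+\theta|\zeta_2|\big)+|\omega|_*,
\]
where $y_{[M]}=(y_1,\dots,y_M)$ and $c_1,c_2>0$ are uniform constants chosen
below. To compute values and first derivatives on $Y\times\{0\}$, we may
replace $\tilde V$ by $V$. With this replacement and $\zeta=0$,
formula~\eqref{eq:V} gives $\tau=h(\hat\xi)$ and $z^+=Z(T\hat\xi)$, that is,
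$y_1^+=0$ and $\zeta^+=0$. In particular, $Y\times\{0\}$ is invariant. We
examine the derivative along the three factors of $E$ in turn.

A variation $y$ produces only
\[
 y_{j+1}^+=y_j-D(h\circ T^{-j})\,D\hat\xi\,y_{[M]},\qquad1\le j<N.
\]
For $j\le M$, these are the entries of the orthogonal projection of $y_{[M]}$
onto the normal space of $\gamma_M(Y)$. The shift of the index gains a factor
$\theta$, so $|y^+_{[M]}|_\theta\le\theta|y_{[M]}|_\theta$.
By~\eqref{eq:theta}, there is a uniform $C'$ with
\[
 \sum_{j>M}\theta^j|y_j^+|\le\theta\sum_{j>M}\theta^j|y_j|+C'|y_{[M]}|_\theta .
\]
We choose $c_1$ with $c_1C'\le\theta$.

A variation $\zeta$ produces
\[
 \zeta_1^+=-\e^{-\lambda_*h(\xi)}\zeta_2,\qquad\zeta_2^+=\zeta_1,\qquad
 y_1^+=\frac{\rho(h(\xi))^2}{\rho'(h(\xi))}\,\zeta_1 .
\]
By the choice of $\lambda_*$, we have
$|\zeta_1^+|+\theta|\zeta_2^+|\le\theta(|\zeta_1|+\theta|\zeta_2|)$. We choose
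$c_2\ge\max_\cI\rho^2/\rho'$.

A variation $\omega$ produces only $\omega^+=H(h(\xi))\omega$, whose norm is at
most $\theta|\omega|_*$ by~\eqref{eq:Hbound}. Altogether, on $Y\times\{0\}$, the
derivative of the $E$-component of the nominal map along $E$ has norm at most
$2\theta$.

\textbf{Step 5: uniform bounds and passage to the loop.}
By~\eqref{eq:theta} and the choice of norm, the derivatives of $\bar s_j$ of
order $i\le q$ on $Y\times E$ are uniformly $O(\theta^{-ij})$. For a function
$v_j$ of $j\ge1$ entries, the chain rule then gives the uniform bound
\[
 \norm{v_j(\bar s)}_{C^q(Y\times E)}=O(j^q\theta^{-qj})\norm{v_j}_{C^q}
 =O(\Theta^j)\norm{v_j}_{C^q},
\]
where any entries beyond the $N$th are held at the value $a$. Summing over $j$
and using~\eqref{eq:small}, we find that $(L\Psi_N-\tilde V)(\bar s)$,
$L\omega$ and $\psi_N(\bar s)$ are uniformly $O(\delta')$ in
$C^q(Y\times\cB_1)$.

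The functions $\tilde V$ and $\hat\xi$ were fixed in Step 1 and depend on
finitely many entries. So there is a uniform $\varrho\in(0,1]$ such that, on
$Y\times\cB_\varrho$, the estimate $\hat\xi$ is defined and lies in the sheet of
$\xi$, the distance $|v-z|$ exceeds $1$ by a uniform margin, and $\tau$ stays in
a fixed compact subset of $(a,b)$ near which $\chi$ is the identity.
By~\eqref{eq:Hbound} and the convergence of
$\sum_j\theta^j\norm{h\circ T^{-j}}_{C^q}$, the map~\eqref{eq:lift} and the
function $\tau$ have derivatives up to order $q$ bounded by a uniform constant
$C_0-1$. In $C^{r+1}$, they are uniformly within $O(\delta')$ of their nominal
versions.

Take $\delta$ from Lemma~\ref{lem:graph} for $C_0$, $\varrho$ and a small
accuracy $\eps'>0$. Now fix $\delta'$ so small that the $O(\delta')$ error is
below $\frac12\min\{\delta,\theta,\eps'\}$. This fixes the bank, $L$, $N$ and
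$E$. Apply Lemma~\ref{lem:limit} to the compact set
$\Sigma(Y\times\cB_\varrho)$. It gives $\kappa$, $\bar\lambda$ and $\sigma_0$
such that, for all $\sigma\le\sigma_0$, the lift of the actual map of the
loop~\eqref{eq:loop} and its inter-event time are within
$\frac12\min\{\delta,\theta,\eps'\}$ of those of the limit map in $C^q$. By
Step 4 and $3\theta\le\theta_0$, this lift satisfies the hypotheses of
Lemma~\ref{lem:graph}. By Lemma~\ref{lem:cert}, decreasing $\sigma_0$ also gives
$2\sigma\norm{PBK}<\eps$. All the required inequalities are strict. By the last
assertion of Lemma~\ref{lem:limit}, they persist under small changes of
$(A,B,K)$.

\textbf{Step 6: verification of (R1) and (R2).}
Let $\eta$, $\tilde T$ and $\Pi_0$ be given by Lemma~\ref{lem:graph}. Identify
$(w,z)$ with a point of $\sph$ by~\eqref{eq:chart}, and set
$\iota(\xi)=\Sigma(\xi,\eta(\xi))$ and $\tilde h=\tau_e\circ\iota$. Then
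$\phi\circ\iota=\iota\circ\tilde T$. The nominal inter-event time on
$Y\times\{0\}$ is $h$, so the bounds of Step 5 give
$\norm{\tilde h-h}_{C^r}=O(\eps')$ with a uniform constant.

The map $x\mapsto(\tau_0(x),\dots,\tau_{M-1}(x))$ is smooth near the invariant
set $\iota(Y)$. Its composition with $\iota$ is
$(\tilde h\circ\tilde T^j)_{j<M}$. For small $\eps'$, this is $C^1$ close to
$(h\circ T^j)_{j<M}$, which is the embedding $\gamma_M\circ T^M$ with its
entries reversed. So the composition is an embedding, and hence so is $\iota$.
This proves (R1).

Extend $\iota^{-1}$ to a $C^1$ map $x\mapsto\xi(x)$ on a neighborhood of
$\iota(Y)$. Let $y(x)$ be the $y$-component of $\eta(\xi(x))$, and
solve~\eqref{eq:extend} for $\zeta(x)$ and $\omega(x)$. This defines a $C^1$
right inverse of $\Sigma$ that sends $\iota(\xi)$ to $(\xi,\eta(\xi))$. On a
small neighborhood $U$ of $\iota(Y)$, it takes values in
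$Y\times\cB_{\sqrt\delta}$. Let $\Pi$ be this right inverse followed by $\Pi_0$.
Since $\Pi\circ\iota=\mathrm{id}$, the map $\Pi$ is a submersion after
shrinking $U$. The estimate in (R2) follows from Lemma~\ref{lem:graph}, because
$\Sigma$ and $\tau_e\circ\Sigma$ are Lipschitz on $Y\times\cB_\varrho$.
\end{proof}

\begin{rem}\thmtitle{Scope of the theorem}
The proof gives no explicit bound on $n$, $\sigma_0$ or the size of $U$.
Stability of the origin is global, but the inter-event times are described only
for initial directions in $U$. One eigenvalue of $A_c$ is $-\kappa\sigma$, so
the theorem makes no claim about the limit $\sigma\to0$ with all matrices held
fixed, which is the regime of~\cite{PSH}. \remend
\end{rem}

\section{Asymptotic behavior and average inter-event time}
\label{sec:asymptotic}

In this section, we apply Theorem~\ref{thm:main} to particular models. We say
that a property \emph{occurs robustly} if there is a dimension $n$ such that,
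for every sufficiently small $\sigma$, the property holds for a nonempty open
set of certified triples $(A,B,K)$ of $n\times n$ matrices.

\subsection{Periodic schedules}

The first consequence shows that a certified loop can have arbitrarily many
average inter-event times, each attained on an open cone.

\begin{cor}\thmtitle{Coexisting attracting schedules}\label{cor:periodic}
Let finitely many periodic sequences of positive numbers be given, and let
$\eps>0$. The following occurs robustly. For each of the sequences, there is a
nonempty open set of directions $x$ for which $(\tau_k(x))_{k\ge0}$ stays within
$\eps$ of that sequence and converges to one common periodic sequence.
\end{cor}

\begin{proof}
Let $X$ be a finite set, let $T_0$ have one cycle for each sequence, and let
$h_0$ list their values. Realize the model~\eqref{eq:cover} so accurately that
$\tilde T=T$ and $|\tilde h-h|<\eps/2$. The map $\Pi$ is constant near each
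point of $\iota(Y)$, so (R2) gives the convergence and the bound for large $k$.
For the finitely many remaining $k$, the bound holds on a smaller neighborhood
by continuity.
\end{proof}

\subsection{A loop that generates all sequences}

When the planar angle map is an orientation-preserving homeomorphism and the
inter-event time function is continuous, the results of~\cite{RT} show that
$\tavg$ exists at every state. The next result shows how far a certified loop
of higher dimension can depart from this.

\begin{thm}\thmtitle{Arbitrary traffic and non-existence of the average}
\label{thm:all}
Let $0<a<b$ and $0<\eps<(b-a)/2$. It occurs robustly that some nonempty open set
$U\subset\sph$ has all of the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every sequence $(c_k)_{k\ge0}$ in $[a,b]$, there is $x\in U$ with
$|\tau_k(x)-c_k|<\eps$ for all $k$.
\item For Lebesgue almost every $x\in U$, the average $\tavg(x)$ exists and has
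the same value. For almost every $x\in U$, every finite sequence in $[a,b]$ is
matched within $\eps$ by consecutive inter-event times, at a set of positions
of positive lower density.
\item For all $x$ in a residual subset of $U$, the average $\tavg(x)$ does not
exist, and
\[
 \liminf_{k\to\infty}\frac1k\sum_{j<k}\tau_j(x)\le a+\eps,\qquad
 \limsup_{k\to\infty}\frac1k\sum_{j<k}\tau_j(x)\ge b-\eps .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $X=\real^2/\ints^2$, and let $h_0$ be smooth with range $[a,b]$. Choose
$l>0$ such that $h_0$ varies by less than $\eps/4$ on every ball of radius
$2l$. The unstable lines of the automorphism
$\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ have irrational
slope. So every sufficiently long unstable segment has a subsegment of length
$l$ inside any prescribed ball of radius $2l$. Let $T_0$ be a power of the
automorphism that stretches unstable segments of length $l$ to such a length.
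Given $(c_k)$, choose balls centered at points where $h_0=c_k$. Nested closed
segments then yield a point $\xi$ with $|h_0(T_0^k\xi)-c_k|<\eps/4$ for all
$k\ge0$.

The map $T$ in~\eqref{eq:cover} is Anosov. By structural stability~\cite{KH},
every $\tilde T$ sufficiently close to $T$ in $C^1$ is conjugate to $T$ by a
homeomorphism close to the identity. Realize the model with sufficiently high
$C^2$ accuracy. Then, for every $(c_k)$, each sheet contains a point $\xi$ with
\begin{equation}\label{eq:track}
 |\tilde h(\tilde T^k\xi)-c_k|<\eps/2\qquad\text{for all }k\ge0.
\end{equation}
With $U$ as in (R2), the direction $x=\iota(\xi)$ proves (a).

A transitive $C^2$ Anosov diffeomorphism has an invariant probability measure
of full support for which Lebesgue almost every orbit is
equidistributed~\cite[Chapter~4]{Bow}. Apply this to $\tilde T^4$ on one sheet,
and average the measure over its four images under $\tilde T$. Almost every
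orbit of $\tilde T$ is equidistributed for the resulting measure, which has
full support in $Y$. The averages of $\tilde h$ along these orbits converge to
its integral. The points that match a given finite sequence within $\eps/2$
form an open set, which is nonempty by~\eqref{eq:track}. Each equidistributed
orbit visits this set with positive lower density. The preimage of a null set
under the submersion $\Pi$ is null, so (R2) gives (b).

By the conjugacy, the points whose forward orbits are asymptotic to that of a
given point are dense in its sheet. Use~\eqref{eq:track} with $c_k\equiv a$. It
follows that, for every $k_0$, the open set
\[
 \Big\{\xi\in Y:\ \frac1k\sum_{j<k}\tilde h(\tilde T^j\xi)<a+\eps
 \ \text{ for some }k\ge k_0\Big\}
\]
is dense. The same holds for averages exceeding $b-\eps$. Since $\Pi$ is
continuous and open, the preimages of all these sets are open and dense in $U$.
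By (R2), their intersection satisfies (c).
\end{proof}

\subsection{Arbitrary robust dynamics}

Finally, the realized dynamics need not be hyperbolic.

\begin{cor}\thmtitle{Every open set of diffeomorphisms is represented}
\label{cor:open}
Let $r\ge1$ be an integer and let $\mathcal O$ be a nonempty open set of $C^r$
diffeomorphisms of $X$. It occurs robustly that $\phi^4$ has a locally
attracting invariant manifold on which it is $C^r$ conjugate to an element of
$\mathcal O$.
\end{cor}

\begin{proof}
Choose a smooth $T_0\in\mathcal O$. Let $T(\xi,0)=(T_0\xi,1)$, let
$T(\xi,i)=(\xi,i+1)$ for $i\ne0$, and let $h=1$. For a sufficiently accurate
realization, the restriction of $\tilde T^4$ to $X\times\{0\}$ belongs to
$\mathcal O$. The required manifold is $\iota(X\times\{0\})$.
\end{proof}

For example, Newhouse~\cite{New} constructed an open set of $C^2$
diffeomorphisms of the two-sphere, none of which satisfies Axiom~A. By
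Corollary~\ref{cor:open}, such dynamics occurs in angle maps and cannot be
removed by a small change of the plant or the gain.

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that certified linear loops under the relative
threshold rule can approximate any smooth invertible dynamics on a compact
manifold, with any positive smooth inter-event time function, on a locally
attracting four-sheeted invariant manifold. Linearity, exponential stability
and a conservative threshold thus do not by themselves make the traffic
regular. Results that guarantee regular traffic in all dimensions need further
hypotheses on the system.

Several questions remain open. We do not know whether a single input suffices,
whether the threshold can be fixed before the model is chosen, or whether the
four sheets can be replaced by one. It would also be useful to bound the
dimension needed for a given model, and to decide whether the invariant
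manifold can be made to attract almost every initial direction.

\end{document}
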